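# THE EFFICIENCY BOUND FOR LARGE PANEL REGRESSIONS WITH RANDOM REGRESSORS AND UNSTRUCTURED NOISE

Claude

*Autonomous unpublished manuscript*

We determine how accurately a fixed number of regression coefficients can be estimated from a $p\times n$ panel when $p/n\to c\in(0,\infty)$ and the noise has no known structure. The regressors have i.i.d. standardized entries with four moments and are independent of the noise. The noise matrix is arbitrary, except that its normalized singular values have a limiting distribution $\mu$. We prove that the minimax asymptotic variance over shrinking neighborhoods of $\mu$ is $1/(np\Phi)$, where $\Phi$ is a rectangular form of Voiculescu's free Fisher information of $\mu$. One explicit estimator attains the bound for every $\mu$, with a valid standard error when $\Phi$ is finite. If the noise has a white Gaussian component, knowing its law up to rotations does not lower the bound. The minimax result extends to regressors that share finitely many strong factors with a noise of bounded mean square. Finally, generalized least squares with cross-fitted NERCOME weights attains the bound when $c\ne1$, the regressors are Gaussian, and the error vectors are i.i.d. Gaussian with a convergent, well-conditioned spectrum apart from $o(n)$ factors.

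*MSC2020 subject classifications.* Primary 62J05; secondary 62G20, 62H12, 15B52.

*Key words and phrases.* Generalized least squares, adaptive estimation, free Fisher information, nonlinear shrinkage, data splitting, factor model.

## 1. Introduction

Panels in which hundreds of series are followed over hundreds of periods are now common. A basic model for such data is

$$Y=\sum_{a=1}^d\beta_aX_a+E,\tag{1.1}$$

where all matrices are $p\times n$. If the noise $E$ is Gaussian with known covariance, generalized least squares (GLS) is efficient. Parks (1967) replaced the cross-sectional covariance matrix by its sample version. This works poorly when $p$ is comparable to $n$, which led Beck and Katz (1995) to recommend a return to ordinary least squares.

One remedy is to impose structure on the noise. Bai (2009) and Moon and Weidner (2015) remove a finite number of strong factors. Bai and Liao (2017) and Bai, Choi and Liao (2021) recover the efficiency of GLS under sparsity conditions which make the covariance matrix consistently estimable.

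Another remedy is to regularize the sample eigenvalues, following Stein (1986) and Ledoit and Wolf (2012). Lam (2016) does so by the sample splitting of Abadir, Distaso and Žikeš (2014), and recommends the resulting estimator, NERCOME, for problems in which the covariance matrix is only an input. Section 5.1 of that paper tests it on model (1.1), with independent Gaussian regressors. The noise there is a fixed macroeconomic data matrix, with serial correlation and many apparent factors, plus a little white noise. Regularized weights estimate $\beta$ better than least squares. The available optimality theorems, however, concern a matrix loss within a class of covariance estimators. They do not say how well $\beta$ can be estimated, or which method does best.

This paper answers both questions. Let $\mu$ be the limiting distribution of the singular values of $E/\sqrt{\max(p,n)}$, let $\rho$ be its density, and let $\kappa=\min(c,1/c)$. Define

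$$\Phi=(1-\kappa)^2\int_0^\infty\frac{\rho(s)}{s^2}\,ds+\frac{\pi^2\kappa^2}{3}\int_0^\infty\rho(s)^3\,ds.\tag{1.2}$$

The first term is omitted when $\kappa=1$, and $\Phi=\infty$ if there is no density.

Our first contribution is to show that $\Phi$ is the information per observation when the regressors are i.i.d., standardized and independent of the noise. No estimator has asymptotic variance below $1/(np\Phi)$ uniformly over noise matrices with spectrum near $\mu$. One estimator attains this value without knowing $\mu$. It needs no independence, stationarity or moment condition on the noise, which may be nonrandom.

Our second contribution extends this to regressors with finitely many strong factors, which may be related to the noise in any way. The noise must then have bounded mean square, but its own factors may be weak and arbitrarily many.

Our third contribution connects the bound with covariance estimation. We show that $\Phi$, when finite, is the average of the reciprocal shrunk eigenvalues given by the formula of Ledoit and Péché (2011). For Gaussian regressors, errors from a Gaussian factor model and $c\neq1$, we prove that GLS with cross-fitted NERCOME weights attains the bound. It is therefore asymptotically minimax among all estimators of $\beta$.

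These results are a matrix counterpart of the adaptive estimation theory of Stone (1975) and Bickel (1982), with the singular value distribution in the role of the error density. The functional $\Phi$ is not new. It is due to Voiculescu (1993, 1998) in the self-adjoint case, and Benaych-Georges (2009) developed a rectangular theory. The same functional and its score function arise in the denoising of rotation-invariant matrices [Troiani et al. (2022), Pourkamali and Macris (2024)], which is close to one step of our lower bound. Moon and Weidner (2018) estimate $\beta$ by minimizing a convex function of the residual singular values, as our pilot estimator does. To our knowledge, neither the efficiency bound nor an estimator attaining it has been obtained before.

The generality of the noise has a price: attaining the bound requires randomness in the regressors, or in their orientation relative to the noise. Also, the bound is a minimax one. Sparsity in known coordinates, for instance, can permit a smaller variance.

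Section 2 gives the assumptions and the properties of $\Phi$. Section 3 presents the estimator and the lower bounds. Sections 4 and 5 treat factor regressors and NERCOME, and Section 6 concludes. All proofs are in the supplementary material that follows.

## 2. The model and some background

Throughout, $d$ is fixed, $p/n\to c\in(0,\infty)$, and $\beta$ may depend on $n$. Put

$$q=\min(p,n),\qquad r=\max(p,n),\qquad N=np,\qquad \kappa_n=q/r\to\kappa.$$

Write $X(b)=\sum_ab_aX_a$ and $\langle A,M\rangle=\operatorname{tr}(A^{\mathrm T}M)$. The empirical distribution of the $q$ singular values of $A$ is $\mu_A$. The noise $E$ is nonrandom or independent of the regressors, which satisfy one of the following assumptions.

**(D1)** The $N$ vectors $((X_1)_{it},\ldots,(X_d)_{it})$ are i.i.d. from a fixed law with mean zero, covariance $I_d$ and finite fourth moments.

**(D2)** $X_a=U_0X_a^0V_0^{\mathrm T}$, where the $X_a^0$ are nonrandom with $\langle X_a^0,X_b^0\rangle=N\mathbf 1_{\{a=b\}}$, and $U_0,V_0$ are observed, independent Haar orthogonal matrices.

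After rotating the data, (D2) describes an arbitrary fixed orthonormalized design with randomly oriented noise. Our assumption on the noise is the following.

**(S)** $\mu_n:=\mu_{E/\sqrt r}$ converges weakly in probability to a nonrandom probability measure $\mu$ on $[0,\infty)$.

Adding any matrix of rank $o(n)$ to $E$ leaves $\mu$ unchanged. Hence $E$ can absorb an intercept, row and column effects, and $o(n)$ factors of any strength.

### 2.1. Nonlinear shrinkage and sample splitting

Let $F$ be the limiting eigenvalue distribution of $EE^{\mathrm T}/n$. Let $\breve m_F(\lambda)$ be the boundary value of $\int(x-z)^{-1}dF(x)$ from the upper half-plane. Define

$$\frac1{\delta(\lambda)}=\frac{|1-c-c\lambda\breve m_F(\lambda)|^2}{\lambda}\quad(\lambda>0),\qquad \frac1{\delta(0)}=c(c-1)\int_{(0,\infty)}\frac{dF(x)}x\quad(c>1).\tag{2.1}$$

Suppose for the moment that the columns of $E$ are i.i.d. $\mathcal N(0,\Sigma_0)$, where $\Sigma_0$ satisfies the spectral assumptions of Lam (2016):

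**(A)** The eigenvalues of $\Sigma_0$ stay in a compact subset of $(0,\infty)$. Their empirical distribution converges to a law whose support is a finite union of compact intervals.

Then $F$ exists and has compact support [Silverstein (1995)]. If $c\ne1$, Theorem 4 of Ledoit and Péché (2011) states that the sample eigenpairs $(\lambda_i,\mathbf p_i)$ satisfy

$$\frac1p\sum_i\mathbf p_i^{\mathrm T}\Sigma_0\mathbf p_i\,\mathbf 1_{\{\lambda_i\le x\}}\xrightarrow{\text{a.s.}}\int_{[0,x]}\delta\,dF,\qquad x>0.\tag{2.2}$$

NERCOME splits a sample into parts of sizes $m$ and $k$, with sample covariance matrices $\widetilde\Sigma_1$ and $\widetilde\Sigma_2$. If $P_1$ is an eigenvector matrix of $\widetilde\Sigma_1$, the estimator is

$$P_1\operatorname{diag}(P_1^{\mathrm T}\widetilde\Sigma_2P_1)P_1^{\mathrm T}.\tag{2.3}$$

When $\widetilde\Sigma_1$ is singular, we draw the basis of its null space uniformly at random.

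### 2.2. The information in a spectrum

For an odd function $g$ and a singular value decomposition $A=\sum_is_iu_iv_i^{\mathrm T}$, let $g(A)=\sum_ig(s_i)u_iv_i^{\mathrm T}$. Let $\mathcal G$ be the Hilbert space of odd real functions in the Sobolev space $H^3(\mathbb R)$, and let $\bar\mu$ be the symmetrization of $\mu$. Define

$$B_{\kappa,\mu}(g)=(1-\kappa)\int\frac{g(s)}s\,d\mu(s)+\kappa\iint\frac{g(s)-g(t)}{s-t}\,d\bar\mu(s)\,d\bar\mu(t),\tag{2.4}$$

with the quotients extended by continuity. We write $B=B_{\kappa,\mu}$ and $B_n=B_{\kappa_n,\mu_n}$.

Let $R(b)=(Y-X(b))/\sqrt r$. By Lemma S.2 below, a one-step estimator based on the equations $\langle X_a,g(R(b))\rangle=0$ has asymptotic variance $\int g^2d\mu/(NB(g)^2)$. Optimizing over $g$ leads to

$$\Phi(\mu)=\sup_{g\in\mathcal G}\Big\{2B(g)-\int g^2\,d\mu\Big\}.\tag{2.5}$$

Put $\varphi(z)=\int(z-s)^{-1}d\bar\mu(s)$.

**PROPOSITION 1.** *Definitions (1.2) and (2.5) agree, and $\Phi\in(0,\infty]$. If $\Phi<\infty$, then $B(g)=\int\psi g\,d\mu$ for $g\in\mathcal G$ and $\Phi=\int\psi^2d\mu$, where*

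$$\psi(s)=\frac{1-\kappa}s+2\kappa\operatorname{Re}\varphi(s+\mathrm i0).$$

**COROLLARY 2.** *Assume (S) and $\Phi<\infty$. Then:*

(i) $\Phi=\int\delta^{-1}dF$.

(ii) $\Phi^{-1}\le\int s^2d\mu$, *with equality if and only if $\mu$ is the Marčenko–Pastur singular value law of white noise of some variance.*

Under (D1), the asymptotic variance of least squares, multiplied by $N$, is $\|E\|_F^2/N$. Its lower limit is at least $\int s^2d\mu$, even after $o(n)$ known factors are removed. By (ii), the bound is strictly smaller whenever the spectrum differs from that of white noise.

## 3. The estimator and the efficiency bound

### 3.1. An adaptive estimator

We first compute a pilot by convex minimization:

$$\widetilde\beta\in\arg\min_b\sum_{i=1}^q\{1+s_i(R(b))^2\}^{1/2}.\tag{3.1}$$

Let $\widehat\mu=\mu_{R(\widetilde\beta)}$ and $\widehat B=B_{\kappa_n,\widehat\mu}$. Next we estimate $\psi$ by a penalized form of (2.5), as Cox (1985) did for the classical score:

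$$\widehat g=\arg\max_{g\in\mathcal G}\Big\{2\widehat B(g)-\int g^2d\widehat\mu-\varepsilon_n\|g\|_{\mathcal G}^2\Big\},\qquad \varepsilon_n\to0,\quad n\varepsilon_n^3\to\infty.\tag{3.2}$$

Apart from the penalty, (3.2) involves only $g$ and $g'$ at $q$ points, so it reduces to a linear system of order at most $2q$. Finally, we set

$$\widehat\beta_a=\widetilde\beta_a+\frac{\sqrt r\,\langle X_a,\widehat g(R(\widetilde\beta))\rangle}{N\widehat B(\widehat g)},\qquad \widehat v=\frac{\int\widehat g^{\,2}d\widehat\mu}{\widehat B(\widehat g)^2}.\tag{3.3}$$

**THEOREM 3.** *Assume (S) and either (D1) or (D2).*

(i) *If $\Phi<\infty$, then $(N/\widehat v)^{1/2}(\widehat\beta-\beta)\Rightarrow\mathcal N(0,I_d)$ and $\widehat v\le\Phi^{-1}+o_P(1)$.*

(ii) *If $\Phi=\infty$, then $\sqrt N(\widehat\beta-\beta)\to0$ in probability.*

The inequality in (i) allows the estimator to profit from fine structure of $\mu_n$ that disappears in the limit.

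### 3.2. Lower bounds

Fix a bounded, continuous, nondecreasing loss $\ell:[0,\infty)\to[0,\infty)$. With $\zeta\sim\mathcal N(0,I_d)$, put

$$\mathcal R(\mu)=\mathbb E\,\ell\big(|\zeta|/\sqrt{\Phi(\mu)}\big).$$

We first let the law of the noise be known except for its orientation.

**THEOREM 4.** *Assume (D1) or (D2). Let $E=U(W+\sigma G)V^{\mathrm T}$ satisfy (S). Here $\sigma>0$ is fixed, $G$ has i.i.d. standard normal entries, $W$ has any law, $U,V$ are Haar orthogonal, and these four matrices are independent.*

*Then $\Phi\le\sigma^{-2}$. Moreover, the laws $P_\beta$ of the data satisfy, under $P_\beta$ and for each $h\in\mathbb R^d$,*

$$\log\frac{dP_{\beta+h/\sqrt N}}{dP_\beta}=h^{\mathrm T}\Delta_n^*-\frac\Phi2|h|^2+o_P(1),\qquad \Delta_n^*\Rightarrow\mathcal N(0,\Phi I_d).\tag{3.4}$$

*Consequently, with $U,V$ now ranging over nonrandom orthogonal matrices, every estimator $b_n$ satisfies*

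$$\liminf_{n}\ \sup_{\beta,U,V}\mathbb E\,\ell(\sqrt N|b_n-\beta|)\ge\mathcal R(\mu).\tag{3.5}$$

The form $W+\sigma G$ covers every Gaussian noise whose $N\times N$ covariance matrix is at least $\sigma^2I_N$, with dependence across both rows and columns. It is also the form of the noise in Lam's experiment. With Gaussian regressors, an estimator invariant under rotations of the data has the same risk for all $U,V$. For such estimators the supremum over $U,V$ can be dropped.

The next theorem needs no Gaussian component. Let $\mathcal E_n(\eta)$ be the set of nonrandom $E$ for which $\mu_{E/\sqrt r}$ is within Lévy distance $\eta$ of $\mu$.

**THEOREM 5.** *Assume (D1) or (D2). For every probability measure $\mu$ on $[0,\infty)$ and every $\eta>0$,*

$$\liminf_n\ \inf_{b_n}\ \sup_{\beta,\,E\in\mathcal E_n(\eta)}\mathbb E\,\ell(\sqrt N|b_n-\beta|)\ge\mathcal R(\mu),\tag{3.6}$$

*where the infimum is over all estimators. The estimator (3.3), which does not depend on $\mu$, satisfies*

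$$\lim_{\eta\downarrow0}\ \limsup_n\ \sup_{\beta,\,E\in\mathcal E_n(\eta)}\mathbb E\,\ell(\sqrt N|\widehat\beta-\beta|)=\mathcal R(\mu).\tag{3.7}$$

## 4. Extension to regressors with a factor structure

In observational panels, common factors may drive both the regressors and the noise. We allow this through the following assumption.

**(D3)** $X_a=L_a+Z_a$, where the $Z_a$ satisfy (D1) and are independent of $(L_1,\ldots,L_d,E)$. For a constant $K$, each unknown $L_a$ has rank at most $K$, and its nonzero singular values lie in $[n/K,Kn]$.

As in Norkutė et al. (2021), we use defactored regressors as instruments. Obtain $\widehat Z_a$ by deleting from the singular value decomposition of $X_a$ all terms with singular value above $n^{3/4}$. Let $\widetilde\beta$ solve the linear equations $\langle\widehat Z_a,Y-X(b)\rangle=0$. Then compute (3.2) and (3.3), with $\widehat Z_a$ replacing $X_a$ in the inner product in (3.3).

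**THEOREM 6.** *Assume (D3).*

(i) *If (S) holds and $\|E\|_F^2=O_P(N)$, the modified estimator satisfies both conclusions of Theorem 3.*

(ii) *If the $L_a$ are nonrandom and $\int s^2d\mu<C_0<\infty$, then (3.6) holds even with the supremum restricted to $\|E\|_F^2\le C_0N$.*

No bias correction is required, and the factors of the noise are never estimated.

## 5. Generalized least squares with NERCOME weights

Let $\mathbf y_t$ be column $t$ of $Y$, and let $\mathbf X_t$ be the $p\times d$ matrix formed by the $t$th columns of the $X_a$. Round the pilot (3.1) to the grid $N^{-1/2}\mathbb Z^d$ and compute the residuals. Let $\Omega_t$ be the inverse of (2.3), computed from the $n-1=m+k$ residual columns other than the $t$th. Define

$$\widehat\beta_{\rm GLS}=\Big(\sum_t\mathbf X_t^{\mathrm T}\Omega_t\mathbf X_t\Big)^{-1}\sum_t\mathbf X_t^{\mathrm T}\Omega_t\mathbf y_t.\tag{5.1}$$

**THEOREM 7.** *Assume (D1) with Gaussian entries, and $c\ne1$. Let the columns of $E$ be i.i.d. $\mathcal N(0,\Sigma)$ with $\Sigma=\Lambda\Lambda^{\mathrm T}+\Sigma_0$, where $\Sigma_0$ satisfies (A) and $\Lambda$ is any nonrandom matrix with $K_n=o(n)$ columns. If $k\to\infty$ and $k/n\to0$, then*

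$$\sqrt N(\widehat\beta_{\rm GLS}-\beta)\Rightarrow\mathcal N(0,\Phi^{-1}I_d),\qquad \Phi=\int\delta^{-1}dF.$$

*No estimator has a smaller limiting maximum risk under $\ell$ over $\beta$ and the eigenvectors of $\Sigma$, even if it knows the eigenvalues of $\Sigma$.*

The split $k\asymp n^{1/2}$ recommended by Lam (2016) meets these conditions.

REMARK 1. The two terms of (1.2) have a statistical meaning. Suppose $c<1$ and the singular values of $E/\sqrt n$ stay away from zero. Taking $g(s)=1/s$ on the spectrum gives the Gaussian likelihood equations with unrestricted $\Sigma$. For this choice,

$$B(g)^2\Big/\int g^2d\mu=(1-c)^2\int s^{-2}d\mu.$$

Thus the first term is the information obtained from the sample covariance matrix, and the second is exactly what regularization adds.

### 5.1. An example

Let $c<1$, and let $\nu\Sigma^{-1}$ be standard Wishart with $\nu$ degrees of freedom, where $p/\nu\to a\in(0,1)$. With $\mathcal N(0,\Sigma)$ columns, the density of $E$ is proportional to $\det(\nu I+EE^{\mathrm T})^{-(\nu+n)/2}$. Integration by parts and Lemma S.1 give

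$$\psi(s)=\frac{(1+\theta)s}{\theta+s^2},\qquad\theta=c/a.$$

Since $\mathbb E(\Sigma^{-1}\mid E)=(\nu+n)(\nu I+EE^{\mathrm T})^{-1}$ has mean $I$, we have $\int(\theta+s^2)^{-1}d\mu=(1+\theta)^{-1}$. Hence $\Phi=B(\psi)=1-ac/(a+c)$.

| Method | $N\times$ asymptotic variance | $a=c=0.9$ |
|---|---|---|
| Least squares | $1/(1-a)$ | 10 |
| One-step Gaussian likelihood | $1/(1-c)$ | 10 |
| Efficiency bound | $(a+c)/(a+c-ac)$ | 1.82 |
| GLS with known $\Sigma$ | $1$ | 1 |

## 6. Conclusion

For the designs considered here, the accuracy that can be guaranteed against an unstructured noise matrix is determined by its singular value distribution, through (1.2). The bound can be attained without a model for the noise. In the Gaussian factor model of Theorem 7 it is also attained by cross-fitted NERCOME weights, which justifies their use as an input to regression. Regressors whose idiosyncratic parts have unknown dependence are not covered, and we have not studied finite sample performance.

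## SUPPLEMENTARY MATERIAL: PROOFS

### S.1. Two lemmas

For an odd $g$ with $g'(x)=\int e^{\mathrm i\xi x}\omega(\xi)d\xi$, put

$$[g]=\sup|g|+\int(1+|\xi|)|\omega(\xi)|\,d\xi.$$

Then $|g|,|g'|,|g''|\le[g]$, and $[g]\le C\|g\|_{\mathcal G}$ by the Cauchy–Schwarz inequality. Also $[g_0]<\infty$ for $g_0(s)=s(1+s^2)^{-1/2}$.

A map $\Psi$ on $p\times n$ matrices is *equivariant* if $\Psi(UAV^{\mathrm T})=U\Psi(A)V^{\mathrm T}$ for all orthogonal $U,V$. Its derivative is $D\Psi$, and $\operatorname{div}\Psi$ is the trace of $D\Psi$.

**LEMMA S.1.** (i) *In both the Frobenius and the operator norm,*

$$\|Dg(A)M\|\le[g]\|M\|,\qquad\|(Dg(A)-Dg(A'))M\|\le[g]\,\|A-A'\|_{\rm op}\|M\|.$$

(ii) *Let $\Psi$ be equivariant, and let $A=\sum s_iu_iv_i^{\mathrm T}$ have distinct positive singular values. Then $\Psi(A)=\sum\gamma_iu_iv_i^{\mathrm T}$ for some numbers $\gamma_i$. If $\Psi$ is $C^1$ and $L$-Lipschitz in Frobenius norm, then $\gamma_i=f(s_i)$ for an odd $L$-Lipschitz $f$ bounded by $\max|\gamma_i|$, and*

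$$|N^{-1}\operatorname{div}\Psi(A)-B_{\kappa_n,\mu_A}(f)|\le2L/r.\tag{S.1}$$

*Here quotients on the diagonal may be given any value in $[-L,L]$. For $\Psi=g$, (S.1) holds for every $A$, with $f=g$ and $L=[g]$.*

PROOF. (i) Let $\mathsf A=\left(\begin{smallmatrix}0&A\\A^{\mathrm T}&0\end{smallmatrix}\right)$ be the symmetric dilation of $A$. As $g$ is odd, $g(\mathsf A)$ is the dilation of $g(A)$. Duhamel's formula gives

$$Dg(\mathsf A)\mathsf M=\int\omega(\xi)\int_0^1e^{\mathrm i\xi t\mathsf A}\,\mathsf M\,e^{\mathrm i\xi(1-t)\mathsf A}\,dt\,d\xi.\tag{S.2}$$

Both bounds follow, since $\|e^{\mathrm ix\mathsf A}-e^{\mathrm ix\mathsf A'}\|_{\rm op}\le|x|\|A-A'\|_{\rm op}$.

(ii) We may assume that $p\le n$ and $A$ is diagonal. The sign changes of rows and columns that fix $A$ force $\Psi(A)$ to be diagonal. Swapping two diagonal entries, or changing the sign of one, gives $|\gamma_i-\gamma_j|\le L|s_i-s_j|$ and $|\gamma_i|\le Ls_i$. Linear interpolation yields $f$.

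Differentiating the equivariance relation along plane rotations gives the following eigenvectors and eigenvalues of $D\Psi(A)$:

$$u_iv_j^{\mathrm T}\pm u_jv_i^{\mathrm T}:\ \ \frac{\gamma_i\mp\gamma_j}{s_i\mp s_j}\quad(i<j\le q),\qquad\quad u_iv_j^{\mathrm T}:\ \ \frac{\gamma_i}{s_i}\quad(i\le q<j).$$

The remaining $q$ directions contribute at most $Lq$ to the trace in absolute value. The listed eigenvalues sum to $NB_{\kappa_n,\mu_A}(f)$, apart from its terms with $i=j$, which also total at most $Lq$. This proves (S.1), and the last assertion follows by continuity. $\square$

For $\Psi=g$, this is the divergence calculation of Candès, Sing-Long and Trzasko (2013).

From now on $A=E/\sqrt r$, $\Xi_a=X_a/\sqrt N$ and $M_h=X(h)/\sqrt N$. Thus $R(\beta+h/\sqrt N)=A-M_h/\sqrt r$. Define $d$-vectors by

$$T_a(g,h)=\sqrt r\,\langle\Xi_a,g(A-M_h/\sqrt r)\rangle,\qquad\Delta(g)=T(g,0).$$

The event $\max_a\|\Xi_a\|_F\le2$ has probability tending to one. On it, Lemma S.1 gives, for all $g$ and $h$,

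$$|T(g,h)-\Delta(g)|\le C[g]|h|.\tag{S.3}$$

**LEMMA S.2.** *Assume (D1) or (D2), and let $E$ and $g_n$ be any nonrandom sequences. Then:*

(i) $\mathbb E\Delta_a(g)^2=\int g^2d\mu_n$, *and* $\sup_{\|g\|_{\mathcal G}\le1}|\Delta(g)|=O_P(1)$.

(ii) *Uniformly for $h$ in bounded sets,* $T(g_n,h)=\Delta(g_n)-B_n(g_n)h+O_P([g_n]n^{-1/2})$.

(iii) *If $[g_n]^2=o(n\int g_n^2d\mu_n)$, then* $\Delta(g_n)/(\int g_n^2d\mu_n)^{1/2}\Rightarrow\mathcal N(0,I_d)$.

PROOF. Under either assumption,

$$\mathbb E\operatorname{vec}(\Xi_a)\operatorname{vec}(\Xi_b)^{\mathrm T}=N^{-1}\mathbf 1_{\{a=b\}}I_N.\tag{S.4}$$

(i) The first claim follows from (S.4). For an orthonormal basis $(e_l)$ of $\mathcal G$, the squared norm of the functional $\Delta_a$ has mean $\int\sum_le_l^2\,d\mu_n$. This is bounded because point evaluations on $\mathcal G$ are uniformly bounded.

(ii) By Lemma S.1(i), $T(g_n,h)=\Delta(g_n)-Qh+O_P([g_n]n^{-1/2})$, where $Q_{ab}=\langle\Xi_a,Dg_n(A)\Xi_b\rangle$. By (S.4) and (S.1), $\mathbb EQ=B_n(g_n)I_d+O([g_n]/n)$.

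Under (D1), the variance of a quadratic form in independent variables gives $\operatorname{var}Q_{ab}\le C[g_n]^2/N$. Under (D2), $Q_{ab}$ is $C[g_n]$-Lipschitz in $(U_0,V_0)$. Its mean is the same on each connected component of $O(p)\times O(n)$, because (S.4) holds there too. The Poincaré inequality on $SO(j)$ has constant $O(1/j)$ [Meckes (2019), Chapter 5], so $\operatorname{var}Q_{ab}\le C[g_n]^2/n$.

(iii) The hypothesis implies $\|g_n(A)\|_{\rm op}/\|g_n(A)\|_F\to0$. Under (D1), every entry of $g_n(A)$ is therefore negligible, and Lindeberg's theorem applies.

Under (D2), take $|h|=1$ and write

$$h^{\mathrm T}\Delta(g_n)=\sqrt r\operatorname{tr}(U_0^{\mathrm T}C_n),\qquad C_n=g_n(A)V_0X^0(h)^{\mathrm T}/\sqrt N.$$

For any fixed $C_n\ne0$, the variable $\sqrt p\operatorname{tr}(U_0^{\mathrm T}C_n)/\|C_n\|_F$ is within $O(1/p)$ of standard normal in total variation, uniformly in $C_n$ [Meckes (2008)]. Moreover, $n\|C_n\|_F^2/\|g_n(A)\|_F^2$ is a convex combination of variables $n|g_n(A)v|^2/\|g_n(A)\|_F^2$, with $v$ uniform on the sphere. Each has mean one and variance at most $2\|g_n(A)\|_{\rm op}^2/\|g_n(A)\|_F^2\to0$. The claim follows. $\square$

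### S.2. Proofs of Proposition 1 and Corollary 2

The treatment of the cubic term follows the self-adjoint case [Mingo and Speicher (2017), Chapter 8]. In this section $\Phi$ denotes (2.5), and $B^\circ(g)$ is the double integral in (2.4).

Write $\varphi(x+\mathrm i\eta)=\alpha_\eta(x)-\mathrm i\pi\rho_\eta(x)$. Then $\rho_\eta$ is the Poisson smoothing of $\bar\mu$, and $\alpha_\eta(x)=\mathrm{p.v.}\int\rho_\eta(t)(x-t)^{-1}dt$. Fubini's theorem and contour integration give $\int\varphi(x+\mathrm i\eta)^3dx=0$. The imaginary part reads

$$\int\alpha_\eta^2\rho_\eta=\frac{\pi^2}3\int\rho_\eta^3.\tag{S.5}$$

Suppose (1.2) is finite, and let $\bar\rho(s)=\rho(|s|)/2$. With $\rho_\eta$ in place of $\bar\mu$, the double integral equals $2\int g\alpha_\eta\rho_\eta$. Apply the Cauchy–Schwarz inequality and (S.5), and let $\eta\downarrow0$:

$$B^\circ(g)^2\le\frac{4\pi^2}3\int\bar\rho^3\int g^2d\mu.\tag{S.6}$$

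Thus $B$ is bounded on $L^2(\mu)$, and $\Phi<\infty$.

Conversely, suppose $\Phi<\infty$, so that $B(g)^2\le\Phi\int g^2d\mu$. Take $g_\eta(s)=s/(s^2+\eta^2)$ and $a_\eta=\int(s^2+\eta^2)^{-1}d\mu$. Then

$$B^\circ(g_\eta)=\eta^2a_\eta^2,\qquad B(g_\eta)\ge(1-\kappa)a_\eta,\qquad\int g_\eta^2d\mu\le a_\eta.$$

Hence $\int s^{-2}d\mu<\infty$ if $\kappa<1$. For every $\kappa$, it follows that $B^\circ(g)=\int\xi g\,d\mu$ for some $\xi\in L^2(\mu)$, which we extend to an odd function.

Testing with the real and imaginary parts of $s/(z^2-s^2)$ gives

$$\varphi(z)^2=\int\frac{\xi(s)}{z-s}\,d\bar\mu(s).$$

So $2\alpha_\eta\rho_\eta$ is the Poisson smoothing of $\xi\bar\mu$. The Cauchy–Schwarz inequality yields $4\int\alpha_\eta^2\rho_\eta\le\int\xi^2d\mu$. By (S.5), $\bar\mu$ has a density with $(4\pi^2/3)\int\bar\rho^3\le\int\xi^2d\mu$.

In particular $\mathcal G$ is dense in $L^2(\mu)$, and (S.6) gives the reverse inequality. Boundary values give $\xi=2\operatorname{Re}\varphi(\cdot+\mathrm i0)$, $\mu$-a.e. If $\kappa<1$, then also $\int s^{-1}\xi\,d\mu=\lim\eta^2a_\eta^2=0$. Thus $B$ is represented by $\psi=(1-\kappa)/s+\kappa\xi$, whose two summands are orthogonal. Since $4\int\bar\rho^3=\int\rho^3$, we obtain $\Phi=\int\psi^2d\mu$ and (1.2). $\square$

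For Corollary 2(i), write $\varphi(s)$ for the boundary value. The preceding identities give $\int|\varphi|^2d\mu=(\pi^2/3)\int\rho^3$.

If $c\le1$, then $\lambda=s^2$ and $\delta^{-1}=|(1-\kappa)/s+\kappa\varphi(s)|^2$. The cross term integrates to zero, leaving (1.2). If $c>1$, the positive eigenvalues $\lambda=cs^2$ have mass $\kappa$ and satisfy $\delta^{-1}=\kappa|\varphi(s)|^2$. The atom at zero has mass $1-\kappa$, and $\delta(0)^{-1}=(1-\kappa)\int s^{-2}d\mu$. Again we obtain (1.2).

For (ii), assume $v=\int s^2d\mu<\infty$. Smooth truncations of $g(s)=s$ show that $\int s\psi\,d\mu=1$, so $\Phi v\ge1$. Equality forces $\psi=s/v$. Testing with $s/(z^2-s^2)$ then gives

$$(z\varphi-1)/v=(1-\kappa)\varphi/z+\kappa\varphi^2.$$

At most one root of this quadratic vanishes at $\mathrm i\infty$, so at most one $\mu$ gives equality for a given $v$. White noise gives equality, by the bound $\Phi\le\sigma^{-2}$ of Theorem 4, whose proof does not use this corollary. $\square$

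### S.3. Proof of Theorem 3

By conditioning and passing to subsequences, we may take $E$ nonrandom. Write $\varepsilon=\varepsilon_n$.

*The pilot.* The criterion (3.1) is convex, being up to constants the trace of a convex function of the dilation. After multiplication by $r$, its gradient in $h=\sqrt N(b-\beta)$ is $-T(g_0,h)$. By Lemma S.2, uniformly on $|h|=K$,

$$-h^{\mathrm T}T(g_0,h)=B(g_0)K^2-h^{\mathrm T}\Delta(g_0)+o_P(1).$$

Here $B(g_0)>0$ because $g_0'>0$, and $\Delta(g_0)=O_P(1)$. For large $K$ the gradient therefore points outward with probability close to one. Hence $\widetilde h=\sqrt N(\widetilde\beta-\beta)=O_P(1)$.

*The score.* Let $g_n$ solve (3.2) with $(B_n,\mu_n)$ in place of $(\widehat B,\widehat\mu)$. Its normal equation is

$$\int g_nf\,d\mu_n+\varepsilon\langle g_n,f\rangle_{\mathcal G}=B_n(f),\qquad f\in\mathcal G.\tag{S.7}$$

The maximum value is

$$\Phi_n=B_n(g_n)=\int g_n^2d\mu_n+\varepsilon\|g_n\|_{\mathcal G}^2.$$

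Since $|B_n(f)|\le C\|f\|_{\mathcal G}$, both $\|g_n\|_{\mathcal G}$ and $\Phi_n$ are $O(1/\varepsilon)$. Comparison with each fixed $g$ shows that $\liminf\Phi_n\ge\Phi>0$.

By Mirsky's inequality, the Wasserstein distance between $\widehat\mu$ and $\mu_n$ is at most $\|M_{\widetilde h}\|_F/\sqrt N=O_P(1/n)$. The linear and bilinear forms in (S.7) therefore change by $O_P(1/n)$ in norm when $\mu_n$ is replaced by $\widehat\mu$. Both bilinear forms are at least $\varepsilon\|\cdot\|_{\mathcal G}^2$. Consequently,

$$\|\widehat g-g_n\|_{\mathcal G}+|\widehat B(\widehat g)-\Phi_n|=O_P\Big(\frac1{n\varepsilon^2}\Big),\qquad\int\widehat g^{\,2}d\widehat\mu-\int g_n^2d\mu_n=O_P\Big(\frac1{n\varepsilon^3}\Big).$$

*The expansion.* By (S.3) and Lemma S.2(i), $T(\widehat g-g_n,\widetilde h)=o_P(1)$. Lemma S.2(ii) now gives

$$\sqrt N(\widehat\beta-\beta)=\widetilde h+\frac{T(\widehat g,\widetilde h)}{\widehat B(\widehat g)}=\frac{\Delta(g_n)+o_P(1)}{\Phi_n+o_P(1)}.\tag{S.8}$$

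As $\mathbb E\Delta_a(g_n)^2\le\Phi_n$, this proves (ii).

For (i), we must check that $\int g_n^2d\mu_n$ stays away from zero. The functions $f_n=\varepsilon g_n$ are bounded in $\mathcal G$, and $\int f_n^2d\mu_n=O(\varepsilon)$. Any subsequence has a further one converging locally in $C^1$ to some $f\in\mathcal G$. This limit has $\int f^2d\mu=0$, and so $B(f)=0$ because $\Phi<\infty$. Hence

$$\|f_n\|_{\mathcal G}^2\le\varepsilon\Phi_n=B_n(f_n)\to0.$$

By (S.7), $\int g_nf\,d\mu_n\to B(f)$ for every fixed $f\in\mathcal G$. Choosing one with $B(f)>0$ gives $\liminf\int g_n^2d\mu_n>0$.

Lemma S.2(iii) now applies. With $v_n=\int g_n^2d\mu_n/\Phi_n^2$, we obtain

$$(N/v_n)^{1/2}(\widehat\beta-\beta)\Rightarrow\mathcal N(0,I_d),\qquad\widehat v/v_n\xrightarrow{P}1,\qquad v_n\le1/\Phi_n.\tag{S.9}$$

This proves (i). $\square$

### S.4. Proof of Theorem 4

After relabeling $G$, write $E=UWV^{\mathrm T}+\sigma G$. Its density $f_E$ is smooth and positive, with score

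$$S(E)=-\nabla\log f_E(E)=\sigma^{-1}\mathbb E(G\mid E).$$

The score is equivariant. Thus $S(E)=\sqrt r\sum\gamma_iu_iv_i^{\mathrm T}$, where $A=\sum s_iu_iv_i^{\mathrm T}$. Put

$$J_n=N^{-1}\mathbb E\|S(E)\|_F^2=\mathbb E\,q^{-1}\sum_i\gamma_i^2\le\sigma^{-2}.$$

*Step 1: weak convergence of the score.* Fix $g\in\mathcal G$. By Gaussian integration by parts, $\langle G,\sqrt r\,g(A)\rangle-\sigma\operatorname{div}g(A)$ has mean zero and second moment at most

$$r\,\mathbb E\|g(A)\|_F^2+\sigma^2\mathbb E\|Dg(A)\|_{\rm HS}^2=O(N).$$

Condition on $E$, divide by $\sigma N$ and use (S.1). This gives

$$q^{-1}\sum_i\gamma_ig(s_i)\to B(g)\quad\text{in }L^2.\tag{S.10}$$

It follows that

$$N^{-1}\mathbb E\|S(E)-\sqrt r\,g(A)\|_F^2=J_n-2B(g)+\int g^2d\mu+o(1).\tag{S.11}$$

Hence $\Phi\le\sigma^{-2}$, and $\mu$ has a density by Proposition 1.

*Step 2: $J_n\to\Phi$.* We must rule out oscillations of $\gamma_i$ that (S.10) cannot detect.

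The function $\log f_E(x)+\|x\|_F^2/(2\sigma^2)$ is a log-Laplace transform, and so is convex. Apply the monotonicity of its gradient to $E$ and to the matrix with two singular values interchanged. This shows that the numbers $s_i-\sigma^2\gamma_i$ are ordered like the $s_i$. Also,

$$\max_i|\gamma_i|\le\Gamma_n:=\frac{\mathbb E(\|G\|_{\rm op}\mid E)}{\sigma\sqrt r}.$$

The bound $P(\|G\|_{\rm op}>2\sqrt r+t)\le e^{-t^2/2}$ gives $\sup_n\mathbb E\Gamma_n^4<\infty$ and $P(\Gamma_n>3/\sigma)\to0$.

Let $\gamma^{(n)}$ interpolate the points $(s_i,\gamma_i)$ linearly, and be constant outside their range. Then $s-\sigma^2\gamma^{(n)}(s)$ is nondecreasing.

Every subsequence has a further one along which the following hold almost surely: $\mu_n\Rightarrow\mu$; $\Gamma_n\le3/\sigma$ eventually; and (S.10) holds for a countable subset of $\mathcal G$ that is dense in $L^2(\mu)$. Fix such an outcome.

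By Helly's theorem, every subsequence of $\gamma^{(n)}$ has a further one with a pointwise limit $\gamma$. By monotonicity, $\gamma^{(n)}(x_n)\to\gamma(x)$ whenever $x_n\to x$, except at countably many $x$. As $\mu$ has no atoms, along this subsequence

$$\int\gamma^{(n)}g\,d\mu_n\to\int\gamma g\,d\mu,\qquad\int(\gamma^{(n)})^2d\mu_n\to\int\gamma^2d\mu.$$

By (S.10) and Proposition 1, $\gamma=\psi$, $\mu$-a.e. Thus $q^{-1}\sum\gamma_i^2\to\Phi$ in probability. Uniform integrability gives $J_n\to\Phi$, so (S.11) tends to $\int(\psi-g)^2d\mu$.

*Step 3: local shifts.* Suppose $\operatorname{vec}\Psi(E)$ has second moment matrix $\tau^2I_N$. This holds for every square integrable equivariant $\Psi$, with $\tau^2=\mathbb E\|\Psi(E)\|_F^2/N$.

Since $f_E$ is a mixture of shifts of one Gaussian density, joint convexity of $(x,y)\mapsto x^2/y$ gives

$$\int \frac{f_E(x+M)^2}{f_E(x)}\,dx\le e^{\|M\|_F^2/\sigma^2}.$$

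By the Cauchy–Schwarz inequality, for fixed matrices $\Xi$ and $M$,

$$\mathbb E|\langle\Xi,\Psi(E-M)\rangle|\le\tau\|\Xi\|_F\,e^{\|M\|_F^2/(2\sigma^2)}.\tag{S.12}$$

Let $T_a^*(h)=\langle\Xi_a,S(E-M_h)\rangle$ and $\Delta_n^*=T^*(0)$. Condition on regressors with $\max_a\|\Xi_a\|_F\le2$, and apply (S.12) to $\Psi(x)=S(x)-\sqrt r\,g(x/\sqrt r)$. Uniformly for $|h|\le K$, the conditional mean of $|T^*(h)-T(g,h)|$ is at most

$$C_K\|\psi-g\|_{L^2(\mu)}+o(1).$$

Now use Lemma S.2 for $T(g,h)$, and let $g\to\psi$ in $L^2(\mu)$. For every bounded nonrandom sequence $h_n$, we get

$$T^*(h_n)=\Delta_n^*-\Phi h_n+o_P(1),\qquad\Delta_n^*\Rightarrow\mathcal N(0,\Phi I_d).\tag{S.13}$$

The log likelihood ratio is

$$\log f_E(E-M_h)-\log f_E(E)=\int_0^1h^{\mathrm T}T^*(th)\,dt.$$

Integrating the same bounds over $t$ proves (3.4).

By the local asymptotic minimax theorem [van der Vaart and Wellner (1996), Theorem 3.11.5], (3.4) implies that every estimator satisfies

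$$\sup_{I\subset\mathbb R^d\text{ finite}}\ \liminf_n\ \max_{h\in I}\ \mathbb E_{h/\sqrt N}\,\ell(|\sqrt Nb_n-h|)\ge\mathcal R(\mu).\tag{S.14}$$

An average over $U,V$ is at most the supremum, so (3.5) follows. $\square$

### S.5. Proof of Theorem 5

For (3.6) we may assume $\Phi(\mu)<\infty$, so that $\mu$ has no atoms. Let $A_0$ have as singular values the quantiles of $\mu$ at the levels $i/(q+1)$. These are distinct and positive. Use the noise of Theorem 4 as a prior, with $W=\sqrt rA_0$ and $4\sigma<\eta$. By Weyl's inequality, $P(E\in\mathcal E_n(\eta))\to1$.

The measures $\mathbb E\mu_n$ are tight. By the Gaussian Poincaré inequality, $\int f\,d\mu_n$ has variance $O(1/N)$ for each Lipschitz $f$. Thus every subsequence has a further one along which (S) holds with some limit $\mu_\sigma$. By (S.14) and the boundedness of $\ell$, it suffices to prove

$$\Phi(\mu_\sigma)\le\Phi(\mu).\tag{S.15}$$

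This is the monotonicity of free Fisher information under free convolution. We give a direct proof, since $\mu$ may have unbounded support.

Fix $g\in\mathcal G$ and set $\Psi(M)=\mathbb E\,g(M+\sigma G/\sqrt r)$. This map is equivariant, $C^1$ and $[g]$-Lipschitz, and $\|\Psi\|_{\rm op}\le[g]$. By Lemma S.1, $\Psi(A_0)=f_n(A_0)$, where $f_n$ is odd, $[g]$-Lipschitz and bounded by $[g]$. Pass to a subsequence with $f_n\to f$ locally uniformly.

The quotients in (2.4) are bounded, and converge locally uniformly away from zero and the diagonal. These are null sets for $\mu$ and $\bar\mu\otimes\bar\mu$. Using (S.1) twice, we find

$$B_{\kappa,\mu}(f)=\lim N^{-1}\operatorname{div}\Psi(A_0)=\lim N^{-1}\mathbb E\operatorname{div}g(A_0+\sigma G/\sqrt r)=B_{\kappa,\mu_\sigma}(g).$$

Jensen's inequality gives $\int f^2d\mu\le\int g^2d\mu_\sigma$. Finally, $f$ is a pointwise limit of uniformly bounded, uniformly Lipschitz members of $\mathcal G$. By dominated convergence,

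$$2B_{\kappa,\mu_\sigma}(g)-\int g^2d\mu_\sigma\le2B_{\kappa,\mu}(f)-\int f^2d\mu\le\Phi(\mu).$$

This proves (S.15), and hence (3.6).

If the left-hand side of (3.7) exceeded $\mathcal R(\mu)$, a diagonal argument would give a subsequence of nonrandom pairs $(\beta,E)$ satisfying (S) with limiting risk above $\mathcal R(\mu)$. This contradicts (S.9) if $\Phi<\infty$, and Theorem 3(ii) otherwise. $\square$

### S.6. Proof of Theorem 6

Condition on $E$ and the $L_a$. Choose $\chi\in\mathcal G$ that vanishes near zero and equals the identity on $[1/(2K),2K]$. Four moments imply $\|Z_a\|_{\rm op}=O_P(\sqrt n)$ [Yin, Bai and Krishnaiah (1988)]. Therefore $X_a-\widehat Z_a=n\chi(X_a/n)$ with probability tending to one.

Let $P_a,Q_a$ project onto the column and row spaces of $L_a$. In an eigenbasis, (S.2) multiplies each entry by a divided difference of $\chi$. At $L_a/n$, this is zero if both eigenvalues vanish and one otherwise. Hence

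$$D\chi(L_a/n)M=\Pi_aM:=M-(I-P_a)M(I-Q_a).$$

The map $\Pi_a$ is a nonrandom orthogonal projection, with $\|\Pi_aM\|_F^2\le2K\|M\|_{\rm op}^2$. Lemma S.1(i) gives

$$\widehat Z_a=Z_a-\Pi_aZ_a+H_a,\qquad\|H_a\|_{\rm op}=O_P(1),\qquad\operatorname{rank}H_a\le4K.$$

Redefine $T$ and $\Delta$ with $\Xi_a=\widehat Z_a/\sqrt N$, keeping $M_h=X(h)/\sqrt N$. We check that (S.3) and Lemma S.2 hold to the accuracy used in Section S.3.

The term $H_a$ contributes $O_P([g]n^{-1/2})$ to $\Delta_a(g)$, uniformly in $g$. The term $Z_a-\Pi_aZ_a$ contributes a variable with second moment at most $\int g^2d\mu_n$. Thus the supremum in Lemma S.2(i) is still $O_P(1)$.

For nonrandom $g_n$, the contribution of $\Pi_aZ_a$ has second moment at most $2K[g_n]^2/q$. So $\Delta(g_n)$ differs by $O_P([g_n]n^{-1/2})$ from its version with regressors $Z_a$.

Next, $\|\widehat Z_a-Z_a\|_F=O_P(\sqrt n)$, $\|X_b\|_F=O_P(n)$ and $\langle Z_a,Dg_n(A)L_b\rangle=O_P([g_n]n)$. These bounds give (S.3), and also

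$$N^{-1}\langle\widehat Z_a,Dg_n(A)X_b\rangle=B_n(g_n)\mathbf 1_{\{a=b\}}+O_P([g_n]n^{-1/2}),$$

which yields Lemma S.2(ii).

Finally, $\langle\widehat Z_a,X_b\rangle/N\to\mathbf 1_{\{a=b\}}$ in probability, and $\langle\widehat Z_a,E\rangle=O_P(\|E\|_F)$. The pilot is thus $\sqrt N$-consistent. The rest of Section S.3 now proves (i).

For (ii), reveal the $L_a$. Take $\beta=h/\sqrt N$ and $E=E'-\sum_a\beta_aL_a$, with $E'$ drawn from the prior of Section S.5. Then $Y=\sum_a\beta_aZ_a+E'$, so (S.14) and (S.15) apply. Moreover, $\|E-E'\|_F=O(1)$, and $\|E'\|_F^2/N\to\int s^2d\mu+\sigma^2$ in probability. For small $\sigma$, $E$ belongs to the restricted class with probability tending to one. $\square$

### S.7. Proof of Theorem 7

The law of $\widehat\beta_{\rm GLS}$ is unchanged when $\Sigma$ is replaced by $U\Sigma U^{\mathrm T}$. We therefore give $\Sigma$ a Haar orientation. By (A) and the rank inequality for spectral distributions, (S) holds, with the same $F$ as for $\Lambda=0$. Since $\Sigma\succeq\sigma^2I$ for a fixed $\sigma>0$, Theorem 4 applies. The score is $S(E)=\mathbb E(\Sigma^{-1}E\mid E)$.

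First compute the $\Omega_t$ from the true errors $\mathbf e_t$. For $t=1$, let $(\lambda_i,\mathbf p_i)$ be the eigenpairs of $\widetilde\Sigma_1$, and put

$$d_i=\mathbf p_i^{\mathrm T}\Sigma\mathbf p_i,\qquad j_n=p^{-1}\sum_id_i^{-1}\le\sigma^{-2}.$$

*Step 1: $j_n\ge\Phi-o_P(1)$.* Write the $m$ training columns as $\Lambda\mathbf F+E_0$, where $\mathbf F$ is standard Gaussian and $E_0$ has $\mathcal N(0,\Sigma_0)$ columns. With probability tending to one, $s_{\min}(\mathbf F)\ge\sqrt m/2$ and $\|E_0\|_{\rm op}\le C\sqrt m$. A unit vector $v$ in the span of $\{\mathbf p_i:\lambda_i\le x\}$ then has $|\Lambda^{\mathrm T}v|\le2(\sqrt x+C)$. Hence

$$\sum_{\lambda_i\le x}|\Lambda^{\mathrm T}\mathbf p_i|^2\le4K_n(\sqrt x+C)^2=o(p).$$

Removing the factors changes $\widetilde\Sigma_1$ by a matrix of rank at most $2K_n$. It therefore changes $p^{-1}\operatorname{tr}[(\widetilde\Sigma_1-zI)^{-1}\Sigma_0]$ by $o(1)$ for nonreal $z$. Together with (2.2), this shows that

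$$p^{-1}\sum_id_i\mathbf 1_{\{\lambda_i\le x\}}\xrightarrow{P}\int_{[0,x]}\delta\,dF,\qquad x>0.$$

Partition a bounded interval $[0,x]$ containing the support of $F$ into finitely many intervals $I$. Applying the Cauchy–Schwarz inequality in each gives

$$j_n\ge\sum_{I:F(I)>0}\frac{F(I)^2}{\int_I\delta\,dF}-o_P(1).$$

Refine the partition dyadically. Martingale convergence, Fatou's lemma and Corollary 2(i) prove the claim.

*Step 2: the weighted errors approximate the score.* Let $\Psi(E)$ have columns $\Omega_t\mathbf e_t$. Given $\Sigma$ and $P_1$, each eigenvalue in (2.3) is distributed as $d_i\chi_k^2/k$. Also, $\Omega_t$ and $\mathbf e_t$ are independent given $\Sigma$. Thus

$$\frac{\mathbb E\langle S,\Psi\rangle}N=\frac{\mathbb E\operatorname{tr}\Omega_1}p=\frac k{k-2}\,\mathbb Ej_n,\qquad\frac{\mathbb E\|\Psi\|_F^2}N=\frac{k^2}{(k-2)(k-4)}\,\mathbb Ej_n.$$

Since $J_n\to\Phi$,

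$$0\le N^{-1}\mathbb E\|S-\Psi\|_F^2=\Phi-\mathbb Ej_n+o(1).$$

With Step 1, this shows that $j_n\to\Phi$ in $L^1$ and $N^{-1}\mathbb E\|S-\Psi\|_F^2\to0$.

Now $\mathbb E|k/\chi_k^2-1|\to0$ and $\mathbb E\|\Omega_t\|_F^2=O(p)$. Therefore $p^{-1}\mathbf X_t^{\mathrm T}\Omega_t\mathbf X_t\to\Phi I_d$ in $L^1$. Its law does not depend on $t$, so

$$N^{-1}\sum_t\mathbf X_t^{\mathrm T}\Omega_t\mathbf X_t\xrightarrow{P}\Phi I_d.\tag{S.16}$$

*Step 3: estimated residuals.* Changing the sign of one column of $E$ changes the sign of that column of $S-\Psi$ and no other. The columns of $S-\Psi$ are thus uncorrelated. They also have a common rotation-invariant law. So $\operatorname{vec}(S-\Psi)$ has a scalar second moment matrix, and (S.12) applies with $\tau\to0$.

For a bounded nonrandom sequence $h_n$, (S.13) gives

$$\big(\langle\Xi_a,\Psi(E-M_{h_n})\rangle\big)_{a\le d}=\Delta_n^*-\Phi h_n+o_P(1).$$

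The likelihood ratio bound before (S.12) shows that the law of $(X,E-M_{h_n})$ is contiguous to that of $(X,E)$. Hence (S.16) also holds with weights computed from $E-M_{h_n}$.

Let $\check h$ be $\sqrt N$ times the error of the rounded pilot. It is $O_P(1)$, and has a bounded number of possible values in each fixed ball. Both conclusions therefore hold at $h_n=\check h$; this is Le Cam's discretization device. We obtain

$$\sqrt N(\widehat\beta_{\rm GLS}-\beta)=\check h+\Phi^{-1}(\Delta_n^*-\Phi\check h)+o_P(1)\Rightarrow\mathcal N(0,\Phi^{-1}I_d).$$

The optimality statement is (3.5), since right rotations leave the law of $E$ unchanged. $\square$
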